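\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mainthm}{Main Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\mm}{\mathfrak m}
\DeclareMathOperator{\rlct}{rlct}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\vol}{vol}

\title{Necessary and Sufficient Conditions for the Real Log Canonical Threshold Formula at Non-singular Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The free energy and the generalization loss of Bayesian inference are governed asymptotically by the real log canonical threshold of the Kullback--Leibler divergence. Kurumadani showed that, at many non-singular points of the set of realizable parameters, this threshold is $r/2+n/(2m)$ with multiplicity one. Here $r$ is the rank of the Fisher information, $n$ is the number of degenerate normal directions, and $m$ is the order of the log-likelihood ratio in those directions. The theorem assumes that the term of order $m$, taken modulo the scores, has no zero on the unit sphere.

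This paper removes that assumption. The theorem's conclusion turns out to be equivalent to the convergence of one integral over the sphere when $n\le3$, when $m=2$ and $n\le6$, and when $n=4$ and $m\in\{4,5,8\}$. For every other pair $(n,m)$ the equivalence is false. We give the corresponding classification for the value of the threshold alone. A condition on complex thresholds guarantees the formula for all $(n,m)$, and for $n\le4$ it describes exactly the leading terms that do so. A two-component mixture is treated as an application.
\end{abstract}

\section{Introduction}
This paper strengthens \cite[Main Theorem 2]{K2} and works in the setting of that paper.

\subsection{Symbols and Standing Assumptions}
Let $p(x|\theta,\tau)$, with $\theta\in\R^{d_1}$ and $\tau\in\R^{d_2}$, be a statistical model with the same support as the true distribution $q$. The origin $O$ is an interior parameter that realizes $q$, and the prior is positive there. Put $f=\log(q/p)$, $K=\E_X[f]$ and $\Theta_*=K^{-1}(0)$. As in \cite{K2,K3}, $f$ is an analytic function with values in $L^2(q)$, and differentiation commutes with expectation. The norm of $L^2(q)$ is $\|\cdot\|$. The signs $\lesssim$ and $\asymp$ denote inequalities up to positive constants.

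The real log canonical threshold $\lambda_O$ and its multiplicity $\mu_O$ are defined by resolution of singularities \cite{W}. Equivalently, in a small ball about $O$,
\begin{equation}\label{eq:vol}
\vol\{K\le\varepsilon^2\}\asymp\varepsilon^{2\lambda_O}\bigl(\log(1/\varepsilon)\bigr)^{\mu_O-1}\qquad(\varepsilon\downarrow0).
\end{equation}

\begin{dfn}
For a real analytic map $G$ into a Euclidean space and a real point $p$, set
\begin{align*}
\rlct_p(G)&=\sup\{c\ge0: |G|^{-c}\text{ is integrable on a real neighborhood of }p\},\\
\lct_p(G)&=\sup\{c\ge0: |G|^{-2c}\text{ is integrable on a complex neighborhood of }p\}.
\end{align*}
Both depend only on the ideal generated by the components of $G$. Both are $\infty$ if $G(p)\ne0$ and $0$ if $G\equiv0$. We omit $p$ when it is the origin.
\end{dfn}

Resolution of singularities gives $\lct_p\le\rlct_p$. If $0<c=\rlct_p(G)<\infty$, it also shows that $|G|^{-c}$ is not integrable near $p$, and that $\vol\{|G|\le\varepsilon\}$ is comparable to $\varepsilon^c$ times a non-negative power of $\log(1/\varepsilon)$. All resolutions below are compositions of blow-ups of a complex neighborhood along smooth centers stable under conjugation. Their real points give real resolutions.

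\subsection{The Known Formula and Upper Bounds}
Write $\theta=(u,v)\in\R^r\times\R^n$, where $n=d_1-r\ge1$. The following are parts (0)--(2) of \cite[Assumption 1]{K2}.

\begin{ass}\label{ass}
For an integer $m\ge2$:
\begin{itemize}
\item[(0)] $f(\cdot|0,0,\tau)=0$ for all small $\tau$;
\item[(1)] the scores $\partial f/\partial u_1,\dots,\partial f/\partial u_r$ at $O$ are linearly independent;
\item[(2)] for all small $\tau$, the Taylor series of $f(\cdot|0,v,\tau)$ in $v$ has no term of degree less than $m$.
\end{itemize}
\end{ass}

Let $F_m(v)$ be the term of degree $m$ at $\tau=0$, and let $\Pi$ be the orthogonal projection of $L^2(q)$ onto the span of the scores. Define
\[
\bar F(v)=(1-\Pi)F_m(v),\qquad \gamma=\frac nm,\qquad
\lambda_*=\frac{r+\gamma}{2}=\frac{d_1-r+rm}{2m}.
\]
We call $\bar F$ the \emph{leading term}. Using an orthonormal basis of the span of its coefficients, we regard it as a homogeneous polynomial map into a Euclidean space.

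Extending \cite{K1}, Kurumadani \cite[Main Theorem 2]{K2} proved
\begin{equation}\label{eq:K}
\bar F(v)\ne0\ \text{ for all }v\ne0\quad\Longrightarrow\quad(\lambda_O,\mu_O)=(\lambda_*,1).
\end{equation}
The hypothesis is condition (3)(ii) of that paper. An upper bound for a class of singular points, exact under a rank condition, was later given in \cite{K3}. Suzuki \cite{Su} uses an upper bound of the form $\lambda_*$, with $m=2$, in item response theory and shows that it can be strict. For models with two parameters there is an exact algorithm \cite{STT}. Our aim is to determine how far the hypothesis of \eqref{eq:K} can be weakened.

\subsection{An Example Where the Leading Term Does Not Decide the Formula}\label{sec:bad}
In polar coordinates, the natural substitute for the hypothesis of \eqref{eq:K} is
\begin{equation}\label{eq:int}
\int_{S^{n-1}}\|\bar F(\omega)\|^{-n/m}\,d\omega<\infty .
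\end{equation}
This condition is not always sufficient. Let $v=(y,w)\in\R^3\times\R$, and consider the normal models with identity covariance and mean vectors
\[
\Phi_0(v)=\bigl(|y|^2v,\ w^7\bigr),\qquad \Phi_1(v)=\bigl((|y|^2-w^4)v,\ w^7\bigr).
\]
The true mean is $0$, so $K=|\Phi_i|^2/2$. Both models have $\Theta_*=\{O\}$, $(r,n,m)=(0,4,3)$ and the leading term $|y|^2v$, which satisfies \eqref{eq:int}.

For $\Phi_0$, the inequalities $|y|^2|v|\le|\Phi_0|\lesssim|v|^3$ give $\lambda_O=\lambda_*=2/3$. For $\Phi_1$, consider the set where $\rho\le w\le2\rho$ and $\bigl||y|^2-w^4\bigr|\le\rho^6$. It has volume $\asymp\rho^9$, and $|\Phi_1|\lesssim\rho^7$ on it. Hence $\lambda_O\le9/14<\lambda_*$.

\subsection{Why Do Complex Thresholds Appear?}
In this example a term of higher order makes part of the complex surface $y_1^2+y_2^2+y_3^2=0$ visible in real space. The mechanism is due to Varchenko \cite{V}. Over $\C$ such a drop is excluded by inversion of adjunction \cite{DK}; Jaudon \cite{J} gives examples showing that this principle fails over $\R$.

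We therefore compare the real and complex thresholds of $\bar F$ on the sphere. Real thresholds are stable under perturbation in two variables \cite{Ka,PSS} (see also \cite{C}), and this underlies the case $n\le3$ below. In three variables, Phong, Stein and Sturm \cite{PSS} proved stability for exponents smaller than $2$ divided by the order of vanishing. We need exponents beyond that range, and we also need the exact size of the possible drop. Section~\ref{sec:three} supplies both.

\section{Main Theorem}
Assumption~\ref{ass} is in force throughout this section.

\subsection{Removing the Parameters $u$ and $\tau$}

\begin{lem}\label{lem:red}
There are analytic maps $\psi(v,\tau)\in\R^r$ and $g(v,\tau)\in L^2(q)$ such that
\[
K\asymp|u-\psi|^2+\|g\|^2,\qquad \|g(v,\tau)\|\lesssim|v|^m,\qquad g(v,0)=\bar F(v)+O(|v|^{m+1}).
\]
Consequently $V(\varepsilon):=\vol\{(v,\tau):\|g\|\le\varepsilon\}\asymp\varepsilon^{2\lambda_O-r}(\log(1/\varepsilon))^{\mu_O-1}$.
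\end{lem}

\begin{proof}
We have $K=\E_X[e^{-f}-1+f]$. If $f=t^ka+O(t^{k+1})$ along an analytic arc through $O$, differentiation under the expectation gives $K=\frac12\|a\|^2t^{2k}+O(t^{2k+1})$. The curve selection lemma, applied to the analytic functions $K$ and $\|f\|^2$, now gives $K\asymp\|f\|^2$.

Solve $\Pi f=0$ as $u=\psi(v,\tau)$ by the implicit function theorem, and put $g=f(\cdot|\psi,v,\tau)$. Then $\|\Pi f\|\asymp|u-\psi|$ and $\|(1-\Pi)f-g\|\lesssim|u-\psi|$, which proves the first relation. Setting $u=0$ gives $|\psi|\lesssim|v|^m$ and $\|g\|\lesssim|v|^m$. Finally,
\[
g(v,0)=F_m(v)+\partial_uf|_O\,\psi(v,0)+O(|v|^{m+1}),
\]
and applying $1-\Pi$ gives the third relation. The statement on $V$ follows from \eqref{eq:vol}.
\end{proof}

\begin{dfn}
The origin is \emph{transversal} if $(\lambda_O,\mu_O)$ equals the threshold and multiplicity of $\theta\mapsto K(\theta,0)$ at $\theta=0$.
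\end{dfn}

Transversality means that $\tau$ may be held constant, as is done in \cite{K2}. It is automatic when $d_2=0$.

\begin{lem}\label{lem:gen}
For almost every small $\tau_0$, the point $(0,\tau_0)$, taken as the origin, is transversal.
\end{lem}

\begin{proof}
Let $\pi$ resolve $K$, and cover its domain by countably many normal crossing charts. By Sard's theorem, almost every $\tau_0$ is a regular value of $\tau\circ\pi$ on every coordinate subspace of every chart. At a point over $(0,\tau_0)$, the chart coordinates that vanish there and the components of $\tau\circ\pi$ are then part of one coordinate system. Hence the restriction of $\pi$ to $\{\tau\circ\pi=\tau_0\}$ resolves $K(\cdot,\tau_0)$. It has the same points over $(0,\tau_0)$ and the same exponents at each of them.
\end{proof}

\subsection{Main Theorem}
Define
\[
c_\R=\min_{p\in S^{n-1}}\rlct_p(\bar F|_{S^{n-1}}),\qquad
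c_\C=\min_{p\in S^{n-1}}\lct_p(\bar F|_{S^{n-1}}).
\]
Both minima run over \emph{real} points, and $c_\C\le c_\R$. The hypothesis of \eqref{eq:K} says $c_\C=c_\R=\infty$, while \eqref{eq:int} says $c_\R>\gamma$.

\begin{mainthm}\label{thm1}
Let $n\ge1$ and $m\ge2$ be arbitrary.
\begin{itemize}
\item[(1)] We have $\frac12\bigl(r+\min\{\gamma,c_\C\}\bigr)\le\lambda_O\le\lambda_*$. In particular $\lambda_O=\lambda_*$ if $c_\C\ge\gamma$. If $c_\C>\gamma$, then also $\mu_O=1$.
\item[(2)] If $O$ is transversal, then
\[
\lambda_O\le\frac r2+\frac12\min\Bigl\{\gamma,\frac{n+c_\R}{m+1}\Bigr\},
\]
with equality if $K(\theta,0)\gtrsim|\theta|^{2m+2}$. At a transversal origin, $\lambda_O=\lambda_*$ implies $c_\R\ge\gamma$, and $(\lambda_O,\mu_O)=(\lambda_*,1)$ implies \eqref{eq:int}.
\end{itemize}
\end{mainthm}

Main Theorem~\ref{thm1} rests on standard techniques. The next two theorems are the principal results of this paper.

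\begin{mainthm}\label{thm2}
Fix $(n,m)$, and consider all models with these invariants and a transversal origin.
\begin{itemize}
\item[(1)] The equivalence
\[
\lambda_O=\lambda_*\iff c_\R\ge n/m
\]
holds for all of them if and only if $n\le3$ or $(n,m)\in\{(4,2),(4,4),(4,5)\}$.
\item[(2)] The equivalence
\[
(\lambda_O,\mu_O)=(\lambda_*,1)\iff\int_{S^{n-1}}\|\bar F(\omega)\|^{-n/m}\,d\omega<\infty
\]
holds for all of them if and only if $n\le3$ or
\[
(n,m)\in\{(4,2),(4,4),(4,5),(4,8),(5,2),(6,2)\}.
\]
\end{itemize}
In each excluded case, and for any $r$ and $d_2$, there is a counterexample with $\Theta_*=\{\theta=0\}$ and $\lambda_O<\lambda_*$.
\end{mainthm}

\begin{mainthm}\label{thm3}
Let $n\le4$. Fix $r$, $d_2$ and any homogeneous polynomial map $\bar F$ of degree $m$ on $\R^n$. Among the models with leading term $\bar F$ and $\Theta_*=\{\theta=0\}$,
\[
\inf\lambda_O=\frac r2+\frac12\min\{\gamma,c_\C\}.
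\]
Thus $\lambda_O=\lambda_*$ for every model with leading term $\bar F$ if and only if $c_\C\ge n/m$.
\end{mainthm}

\begin{rem}
Statement \eqref{eq:K} is the case $c_\C=\infty$ of Main Theorem~\ref{thm1}(1). None of our sufficient conditions requires $O$ to be a non-singular point of $\Theta_*$.
\end{rem}

\subsection{Proof of Main Theorem \ref{thm1}}
Let $\mm$ be the maximal ideal at the origin, in $N$ variables. We use three standard facts.
\begin{itemize}
\item[(T1)] Restriction to a submanifold through $p$ does not increase $\lct_p$ \cite[Proposition 2.2]{DK}.
\item[(T2)] For ideals in disjoint sets of variables, the threshold of the sum is the sum of the thresholds. For $\lct$ this is \cite[Proposition 2.7]{DK}, and for $\rlct$ it follows from volumes. Also $\lct(I+\mm^B)\le\lct(I)+N/B$ \cite[Theorem 2.9]{DK}.
\item[(T3)] Give the coordinates positive integer weights $w_i$, with sum $|w|$. An ideal of weighted order $D$ has $\rlct\le|w|/D$, as one sees on the boxes $|y_i|\le t^{w_i}$. If $h$ has weighted order $D$ and initial form $h_*$, then $\lct(h)\ge\lct(h_*)$, by (T1) applied to $t^{-D}h(t^wy)$.
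\end{itemize}
For a prime divisor $E$ on a modification of a complex manifold $Y$, let $A_Y(E)$ be one plus the order of the Jacobian along $E$. The \emph{center} of $E$ is its image in $Y$. The next lemma is a known form of inversion of adjunction.

\begin{lem}\label{lem:adj}
Let $\rho$ be a local coordinate at $p\in Y$, let $G$ be an ideal, and let $c$ be a real number with $0<c\le\lct_p(G|_{\rho=0})$. If the center of $E$ contains $p$, then
\[
A_Y(E)\ge\ord_E\rho+c\,\ord_EG .
\]
Moreover, $A_Y(E)>\ord_E\rho$ unless $E$ is the divisor $\{\rho=0\}$.
\end{lem}

\begin{proof}
Let $0<c'<c$, and substitute $\rho=t^L$ in $G$. By (T1), $|G|^{-2c'}$ is locally integrable in the new coordinates. Thus $|\rho|^{-2+2/L}|G|^{-2c'}$ is integrable near $p$. Pulling back gives $A_Y(E)>(1-1/L)\ord_E\rho+c'\ord_EG$. Let $L\to\infty$ and $c'\to c$. The last assertion is clear if $\ord_E\rho=0$. Otherwise apply the inequality to the ideal of the center.
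\end{proof}

\begin{proof}[\textbf{Proof of Main Theorem \ref{thm1}}]
(1) The estimate $\|g\|\lesssim|v|^m$ gives $V\gtrsim\varepsilon^\gamma$, so $\lambda_O\le\lambda_*$.

For the lower bound we may assume $c_\C>0$. Write the projection of $g(\rho\omega,\tau)$ onto the span of the coefficients of $\bar F$ as $\rho^mG(\rho,\omega,\tau)$. Then $G$ is analytic and $G(0,\omega,0)=\bar F(\omega)$. By compactness of the sphere, $V$ is bounded by a finite sum of integrals
\begin{equation}\label{eq:Vp}
V_p(\varepsilon)=\int|\rho|^{n-1}\,\mathbf 1\{|\rho|^m|G|\le\varepsilon\}\,d\rho\,d\omega\,d\tau
\end{equation}
over small neighborhoods of points $(0,p,0)$.

Resolve the ideal $\rho G$. For each divisor $E_i$ through a real point over $(0,p,0)$, put $A_i=A_Y(E_i)$, $a_i=\ord_{E_i}\rho$ and $b_i=\ord_{E_i}G$. For finite $c\le\lct_p(\bar F|_{S^{n-1}})$, Lemma~\ref{lem:adj} bounds the exponent contributed by $E_i$ to \eqref{eq:Vp}:
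\begin{equation}\label{eq:ratio}
\frac{A_i+(n-1)a_i}{ma_i+b_i}\ge\frac{na_i+cb_i}{ma_i+b_i}\ge\min\{\gamma,c\}.
\end{equation}
This proves the lower bound. If $c>\gamma$, the left side can equal $\gamma$ only when $b_i=0$ and $A_i=a_i$, that is, only for the divisor $\{\rho=0\}$. No logarithm then arises, so
\begin{equation}\label{eq:good}
\lct_p(\bar F|_{S^{n-1}})>\gamma\quad\Longrightarrow\quad V_p(\varepsilon)\lesssim\varepsilon^\gamma .
\end{equation}
This proves the assertion on $\mu_O$.

(2) By transversality we may take $d_2=0$. We have $\|g\|\lesssim\|\bar F\|+|v|^{m+1}$. If $c_\R\le\gamma$, then
\[
V(C\varepsilon)\gtrsim\int_{\varepsilon^{1/m}}^{\varepsilon^{1/(m+1)}}\rho^{n-1}(\varepsilon\rho^{-m})^{c_\R}\,d\rho\asymp
\begin{cases}\varepsilon^{(n+c_\R)/(m+1)},&c_\R<\gamma,\\ \varepsilon^\gamma\log(1/\varepsilon),&c_\R=\gamma.\end{cases}
\]
Together with (1), this proves the inequality and the two implications. If $K(\theta,0)\gtrsim|\theta|^{2m+2}$, then $\|g\|\asymp\|\bar F\|+|v|^{m+1}$. In that case $V$ is bounded by a constant times the sum of $\varepsilon^\gamma$ and the same integral, with $c_\R$ replaced by any smaller number. Equality follows.
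\end{proof}

\subsection{Real and Complex Thresholds in Three Variables}\label{sec:three}

\begin{dfn}
A number $\sigma$ is \emph{reachable} for a real polynomial map $G(y)$ if there are a real polynomial map $G(y,t)$ with $G(y,0)=G(y)$ and constants $C,\Lambda>0$ such that
\[
\vol\{y:|y|\le1,\ |G(y,t)|\le Ct^\Lambda\}\gtrsim t^{\sigma\Lambda}\qquad(t\downarrow0).
\]
\end{dfn}

\begin{prop}\label{prop}
Let $G$ be a real analytic map on $(\R^3,0)$ with ideal $I$, and suppose $\lct(I)<\rlct(I)$.
\begin{itemize}
\item[(1)] There are real analytic coordinates $(x,y,z)$ and integers $k,e\ge1$ with the following property. Put $Q=x^2+y^2+z^{2k}$, and let $D$ be the order of $I$ for the weights $(k,k,1)$. Then $Q^e$ divides the weight $D$ part of every element of $I$, and
\[
2ke\le D<(2k+1)e .
\]
\item[(2)] If $G$ is polynomial, every $\sigma>\lct(I)$ is reachable for $G$.
\end{itemize}
\end{prop}

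\begin{rem}\label{rem:prop}
In (1), (T3) gives $\rlct(I)\le3/(2e)$. If $e=1$, some element of $I$ restricts to a node on $\{z=0\}$, so $\lct(I)\ge1$ by (T1). Also $I\subset\mm^2$. Hence $\rlct=\lct$ for ideals in at most two variables: adjoin new coordinates as generators and use (T2).
\end{rem}

The proof studies one divisor that computes $\lct(I)$. Isolating such a divisor by perturbation is a standard device; see \cite{B}. Related descriptions of divisors over a smooth threefold, by a weighted blow-up followed by a blow-up along a curve, appear in \cite{Ku,I}. The root count in Step 3 is in the spirit of \cite{PSS}. We write $A=A_{\mathbb A^3}$.

\begin{lem}\label{lem:val}
Let $I$ be an $\mm$-primary ideal of real polynomials in three variables. There is a geometrically irreducible divisor $E$ over $\mathbb A^3_\R$, centered at the origin, such that $\nu=\ord_E$ has the following properties.
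\begin{itemize}
\item[(a)] $A(E)=\lct(I)\,\nu(I)$.
\item[(b)] Let $y,z\in\mm$ be real polynomials with $\nu(z)=\nu(\mm)$, and let $a,b\ge1$ be coprime. If $y^a/z^b$ restricts to a nonzero constant on $E$, then $a=1$.
\end{itemize}
\end{lem}

\begin{proof}
Take a projective log resolution of $I$ over $\R$ that is an isomorphism off the origin. Let $E_i$ be its exceptional divisors, each smooth and irreducible over $\R$. Consider the rational divisors $H=\sum h_iE_i$ with all $h_i>0$ and $-H$ ample. They form an open cone whose closure contains $\sum\ord_{E_i}(I)E_i$. Choose a generic $H$ near this divisor. Then $\min_iA(E_i)/h_i$ is attained by exactly one divisor $E$, and $E$ satisfies (a).

A multiple of $H$ is the divisor of an $\mm$-primary ideal $\mathfrak b$. By the normal crossing property,
\begin{equation}\label{eq:unique}
\ord_{E'}(\mathfrak b)/\nu(\mathfrak b)<A(E')/A(E)\quad\text{for every prime divisor }E'\ne E\text{ over }\mathbb A^3_\R .
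\end{equation}

Fix $z\in\mm$ with $\nu(z)=\nu(\mm)$, and put $\mathfrak b'=\mathfrak b^{\nu(z)}+(z^{\nu(\mathfrak b)})$. Pass to a higher resolution $Z$ of the same kind that also resolves $\mathfrak b'$. Denote its exceptional divisors again by $E_i$, with $E_0=E$. Put $A_i=A(E_i)$ and $\eta_i=\ord_{E_i}(\mathfrak b')/\nu(\mathfrak b')$. Then $\eta_0=1$, and by \eqref{eq:unique} and the definition of $\mathfrak b'$,
\begin{equation}\label{eq:eta}
A_0\eta_i<A_i,\qquad\nu(z)\eta_i\le\ord_{E_i}z\qquad(i\ne0).
\end{equation}
For an integer $j\ge0$, let
\[
L_j=E+\sum_i\bigl(A_i-1-\lfloor(A_0+j)\eta_i\rfloor\bigr)E_i .
\]
The coefficient of $E$ in $L_j$ is $-j$. The local vanishing theorem \cite[Section 9.4.A]{L} states that $H^1(Z,K_{Z/\mathbb A^3}-\lfloor sH'\rfloor)=0$ for rational $s>0$, where $H'$ is the divisor of $\mathfrak b'$. It holds over $\R$ by base change. Thus $H^1(Z,L_j-E)=0$, and
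\[
H^0(Z,L_j)\longrightarrow H^0(E,L_j|_E)
\]
is surjective. The sections on the left are polynomials, because $L_j$ is exceptional.

For $j=0$ the divisor $L_0$ is effective, and polynomials are constant on $E$. Hence $H^0(E,\mathcal O_E)=\R$. Since $E$ is smooth, it is geometrically irreducible.

In (b) we have $\nu(z)=aj$ and $\nu(y)=bj$ for an integer $j\ge1$. Choose integers $\alpha,\beta$ with $\alpha b+\beta a=1$, and put $t=y^\alpha z^\beta$. Then $\nu(t)=j$, and $t^a/z=(y^a/z^b)^\alpha$ is a nonzero constant on $E$. So $t$ induces a rational section $\bar t$ of $\mathcal O_E(-jE)$ whose $a$-th power is a constant multiple of the section induced by $z$. By \eqref{eq:eta},
\[
\operatorname{div}\bar t\ \ge\ \sum_{i\ne0}\lceil j\eta_i\rceil\,E_i|_E\ \ge\ \sum_{i\ne0}\bigl(\lfloor(A_0+j)\eta_i\rfloor-A_i+1\bigr)E_i|_E .
\]
Therefore $\bar t\in H^0(E,L_j|_E)$, and it lifts to a polynomial of $\nu$-value $j$. This gives $j\ge\nu(\mm)=aj$, so $a=1$.
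\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Fix $\sigma>\lct(I)$. Replace $I$ by $I+\mm^B$, with $B$ so large that still
\[
c:=\lct(I)<\min\{\rlct(I),\sigma\}.
\]
This is possible by (T2). Statement (1) for the enlarged ideal implies (1) for the original one. Indeed $Q\nmid z^B$ forces $B>D$, so $\mm^B$ contributes nothing in weight $D$. Take $E$ and $\nu$ from Lemma~\ref{lem:val}. The valuation $\nu$ extends to complex functions and is invariant under conjugation.

\medskip\noindent\emph{Step 1: choice of coordinates.}
For every system of real polynomial local coordinates, $\nu(xyz)\le A(E)$. Choose a system that maximizes $\nu(xyz)$. Write $(\nu(x),\nu(y),\nu(z))=\alpha w$, where $w$ is a primitive integer vector with $w_x\ge w_y\ge w_z$. Let $D$ be the $w$-order of $I$. By (T3),
\begin{equation}\label{eq:kappa}
\kappa:=|w|-cD>0 .
\end{equation}
The weighted forms $P$ with $\nu(P)>\alpha\deg P$ span a prime ideal $\mathfrak p\subset\C[x,y,z]$. It contains no monomial and is stable under conjugation. It is nonzero, since otherwise $\nu(I)=\alpha D$ and $c=A(E)/\nu(I)\ge|w|/D$.

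We claim that $\mathfrak p\cap\C[y,z]=0$. Otherwise $\mathfrak p$ contains a binomial $y^a-\delta z^b$ with $a,b$ coprime and $\delta\ne0$. Then $\delta$ is real, and $a=1$ by Lemma~\ref{lem:val}(b). Replacing $y$ by $y-\delta z^b$ contradicts maximality.

Hence $\mathfrak p$ has height one. So $\mathfrak p=(Q)$ for a real weighted form $Q$ that is irreducible over $\C$ and involves $x$. The monomial $x$ does not occur in $Q$, for otherwise $(Q,y,z)$ would contradict maximality. Therefore $\deg Q\ge w_x+w_z>|w|/2$. Let $e$ be the largest integer such that $Q^e$ divides the weight $D$ parts of all elements of $I$. From $e\deg Q\le D$ and \eqref{eq:kappa} we obtain
\begin{equation}\label{eq:ce2}
ce<2 .
\end{equation}

\noindent\emph{Step 2: $ce>1$.}
Complete $w$ to a basis of $\mathbb Z^3$. This gives a chart $Y$ of the weighted blow-up, with coordinates $\rho$ and $(\xi_1,\xi_2)\in(\C^*)^2$. In it, $x,y,z$ are $\rho^{w_x},\rho^{w_y},\rho^{w_z}$ times Laurent monomials in $\xi$. The Jacobian is $\rho^{|w|-1}$ times a unit, and $I\mathcal O_Y=\rho^DI_1$. The center of $E$ is the curve $\Gamma\subset\{\rho=0\}$ cut out by $Q/\rho^{\deg Q}$, and $I_1|_{\rho=0}$ has order $e$ along $\Gamma$. The identity $A(E)=c\nu(I)$ becomes
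\begin{equation}\label{eq:crep}
A_Y(E)-\nu(\rho)+\kappa\nu(\rho)=c\,\nu(I_1),\qquad\nu(\rho)=\alpha .
\end{equation}
If $ce\le1$, Lemma~\ref{lem:adj} at a general point of $\Gamma$ gives $A_Y(E)-\nu(\rho)\ge c\nu(I_1)$. This contradicts $\kappa>0$. Hence
\begin{equation}\label{eq:ce1}
ce>1,\qquad\deg Q\le D/e<cD<|w| .
\end{equation}

\noindent\emph{Step 3: $Q$ does not change sign on $\R^3$.}
Suppose it does. Its real zero set then has dimension two and meets the coordinate planes in dimension at most one. So $\Gamma$ has infinitely many real points, and we may choose a general complex point $P\in E$ whose image is a general real point of $\Gamma$.

Near that image, take real coordinates $(\rho,s,\zeta)$ with $\Gamma=\{\rho=s=0\}$. Then $I_1|_{\rho=0}=(s^e)$. After adding multiples of one generator to the others, Weierstrass preparation gives generators of $I_1$ that are real monic polynomials of degree $e$ in $s$.

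At $P$ there are coordinates $(t,s',\zeta)$ with $\rho=t^\alpha$. The order of the Jacobian shows that $\partial s/\partial s'$ is $t^\beta$ times a unit, where $\beta=A_Y(E)-\alpha\ge1$. Thus, for small real $t>0$ and real $\zeta$, we have $|I_1|\lesssim t^{\nu(I_1)}$ on a complex disc $|s-\varphi|\le R_0$. Here $R_0\asymp t^\beta$, and $\varphi=\varphi(t,\zeta)\to0$ as $t\to0$.

Put $R=\max\{R_0,|\operatorname{Im}\varphi|\}$, and let $W=\prod_{i=1}^e(s-s_i)$ be one of the generators. Jensen's formula gives
\[
\prod_i\max\{R_0,|s_i-\varphi|\}\lesssim t^{\nu(I_1)} .
\]
If $R>R_0$, the roots with $|s_i-\varphi|<R$ lie on one side of the real axis. Since $W$ is real, there are at most $e/2$ of them. In either case, on the real interval $|s-\operatorname{Re}\varphi|\le R$,
\[
|W|\le3^e\prod_i\max\{R,|s_i-\varphi|\}\lesssim t^{\nu(I_1)}(R/R_0)^{e/2}.
\]
By \eqref{eq:ce2} and \eqref{eq:crep},
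\[
\int|I_1|^{-c}\,ds\gtrsim R_0\,(R/R_0)^{1-ce/2}\,t^{-c\nu(I_1)}\gtrsim t^{\beta-c\nu(I_1)}=\rho^{-\kappa}.
\]
Multiplying by $\rho^{\kappa-1}$ and integrating in $(\rho,\zeta)$ shows that $|I|^{-c}$ is not integrable on any real neighborhood of the origin. This contradicts $c<\rlct(I)$.

\medskip\noindent\emph{Step 4: the shape of $Q$.}
We may assume $Q\ge0$. Its degree in $x$ is even and positive, and is less than $3$ by \eqref{eq:ce1}. So it is $2$. The coefficient of $x^2$ has weight less than $|w|-2w_x\le w_z$, and is therefore constant. Completing the square gives $Q=x^2+Q_1(y,z)$, where $Q_1\ge0$ has weight $2w_x<2w_y+2w_z$.

The degree of $Q_1$ in $y$ is even and less than $4$. It is not zero, because $Q$ is irreducible over $\C$. The coefficient of $y^2$ is a non-negative form in $z$ of weight less than $2w_z$, hence a constant. Completing the square again and rescaling gives
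\[
Q=x^2+y^2+z^{2k},\qquad w=(k,k,1).
\]
These changes of coordinates are weighted homogeneous, so they preserve $D$, $e$ and $\mathfrak p$. Now \eqref{eq:ce1} proves (1).

\medskip\noindent\emph{Step 5: correcting $Q$.}
Rescale $\nu$ and $A(E)$ so that $\nu(z)=1$. Consider the real polynomials $\tilde Q=Q+(\text{terms of weight}>2k)$. Each restricts to a node on $\{z=0\}$, so Lemma~\ref{lem:adj} gives $1+\nu(\tilde Q)\le A(E)$. Choose $\tilde Q$ to maximize $M=\nu(\tilde Q)$. Then $M>2k$.

Let $\mathfrak a_\Lambda$ be the ideal generated by the products $x^{i_1}y^{i_2}z^{i_3}\tilde Q^{\,i}$ with $k(i_1+i_2)+i_3+iM\ge\Lambda$. Take the largest $\Lambda$ with $I\subset\mathfrak a_\Lambda$. We claim that
\begin{equation}\label{eq:claim}
1+M\le c\Lambda .
\end{equation}

Suppose not. Since $c\nu(I)=A(E)\ge1+M$, we have $\nu(I)>\Lambda$. Let $S=\C[x,y,z]/(Q)$, which is a normal domain. Modulo terms of higher level, each element of $I$ has the form $\sum_i\phi_i\tilde Q^{\,i}$, with $\phi_i$ a form of weight $\Lambda-iM$. Terms with $Q\mid\phi_i$ have higher level. So each element gives a polynomial $\Psi=\sum_i\phi_iT^i\in S[T]$. By the choice of $\Lambda$ one of these is nonzero; fix it.

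Use the chart $(x,y,z)=(\rho^kx',\rho^ky',\rho)$, and put $s=\tilde Q/\rho^{2k}$. Write $M-2k=b/a$ in lowest terms. Blow up $\Gamma=\{\rho=s=0\}$ with weights $(a,b)$ on $(\rho,s)$. An open part of the new divisor is $\Gamma\times\C^*$, with fiber coordinate $U=s^a/\rho^b$. Along it, the Jacobian over $\mathbb A^3$ has order $a(1+M)-1$, and $I$ has order $a\Lambda$. After division by this power, our element restricts to a monomial times $\Psi(x',y',1,T)$, where $T^a=U$.

The center of $E$ lies in $\Gamma\times\C^*$ and dominates $\Gamma$. It is a curve, because $\nu(I)>\Lambda$. Step 2 applies with $\kappa=a(1+M-c\Lambda)>0$. It shows that the restrictions vanish along this curve to an order at least $e'$, where $ce'>1$. Let $\delta$ be the degree of the curve over $\Gamma$, and let $i_0=\deg_T\Psi$. Then
\[
i_0\ge a\delta e',\qquad\deg\phi_{i_0}+i_0M=\Lambda<(1+M)e' .
\]
Since $M>1$, it follows that $a=\delta=1$ and $\deg\phi_{i_0}<e'$. Thus $M$ is an integer. Moreover, there is a real homogeneous element $\chi$ of weight $M$ in the fraction field of $S$ such that $\tilde Q/z^M=\chi/z^M$ on $E$, and $(T-\chi)^{e'}$ divides $\Psi$.

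We show that $\chi\in S$. The substitution
\[
x+\sqrt{-1}\,y=p_1^{2k},\qquad x-\sqrt{-1}\,y=-p_2^{2k},\qquad z=p_1p_2
\]
makes $\C[p_1,p_2]$ a finite extension of $S$ and doubles degrees. Write $\chi=\chi_1/\chi_2$ with coprime binary forms. By Gauss's lemma $\chi_2^{e'}$ divides $\phi_{i_0}$, whose degree in $(p_1,p_2)$ is less than $2e'$. So $\deg\chi_2\le1$.

If $\deg\chi_2=1$, the poles of $\chi$ on $\{Q=0\}\setminus\{0\}$ form a single weighted $\C^*$-orbit, which must be stable under conjugation. No such orbit exists: the two orbits in $\{z=0\}$ are exchanged, and $x^2+y^2+1=0$ has no real solution. Hence $\chi$ is integral over $S$, and so $\chi\in S$. Representing $\chi$ by a real form gives $\nu(\tilde Q-\chi)>M$. This contradicts maximality and proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 6: the deformation.}
Write $G$ as a finite sum $\sum_ih_i\tilde Q^{\,i}$, where the real analytic map $h_i$ has weighted order at least $\Lambda-iM$. Put
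\[
G(\cdot,t)=\sum_ih_i\,(\tilde Q-t^{2k})^i .
\]
Near the origin of $\R^3$ we have $\tilde Q\asymp Q$. So on the set $\{|\tilde Q-t^{2k}|\le t^M\}$ we have $x,y=O(t^k)$, $z=O(t)$ and $|G(\cdot,t)|\lesssim t^\Lambda$. Weighted rescaling shows that this set has volume $\asymp t^{2k+1}t^{M-2k}=t^{1+M}$. By \eqref{eq:claim}, this is $\gtrsim t^{\sigma\Lambda}$.

Finally, replace the coefficients of the positive powers of $t$ by their Taylor polynomials of degree $\lceil\Lambda\rceil$ in the original coordinates. The family becomes polynomial and the estimates persist. This proves (2).
\end{proof}

\subsection{Proof of Main Theorem \ref{thm2}}
The first lemma turns a deformation on the sphere into a statistical model. Write $v=(v',v_n)$, and let $\mathbf e_n$ be the last unit vector. By homogeneity, the thresholds of $\bar F|_{S^{n-1}}$ at $\mathbf e_n$ are those of $y\mapsto\bar F(y,1)$ at $0$.

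\begin{lem}\label{lem:real}
Let $\bar F$ be homogeneous of degree $m$, let $\sigma$ be reachable for $G(y)=\bar F(y,1)$, and let $\sigma'>\sigma$. For any $r$ and $d_2$, there is a model with leading term $\bar F$, a transversal origin, $\Theta_*=\{\theta=0\}$ and $\lambda_O<(r+\sigma')/2$.
\end{lem}

\begin{proof}
Take integers $L>\deg G(y,t)$ and $B\ge m+L\Lambda$, and put
\[
\Phi(v)=\bigl(v_n^m\,G(v'/v_n,\,v_n^L),\ v_1^B,\dots,v_n^B\bigr).
\]
This is a polynomial map that vanishes only at $0$, and it equals $(\bar F,0)$ plus terms of degree greater than $m$. Consider the normal model with identity covariance, mean $-(u,\Phi(v))$ and true mean $0$. It does not depend on $\tau$ and satisfies Assumption~\ref{ass}. Its leading term is $\bar F$, and $K=(|u|^2+|\Phi|^2)/2$.

Within $\{\rho\le v_n\le2\rho,\ |v'|\le v_n\}$, we have $|\Phi|\lesssim\rho^{m+L\Lambda}$ on a set of volume $\gtrsim\rho^{n+L\sigma\Lambda}$. Hence $2\lambda_O-r\le(n+L\sigma\Lambda)/(m+L\Lambda)$, which tends to $\sigma$ as $L\to\infty$.
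\end{proof}

The second lemma excludes a logarithm in certain cases where the complex threshold may equal $\gamma$, so that \eqref{eq:good} is unavailable.

\begin{lem}\label{lem:border}
Let $e\in\{1,2\}$ divide $m$, and let $h(x,y,z,\rho)$ be real analytic. Suppose that $h_0=h|_{\rho=0}$ has initial form $Q^eb$ for the weights $(k,k,1)$, where $Q=x^2+y^2+z^{2k}$ and $\deg b<e$. Then, near the origin,
\[
\int|\rho|^{m/e-1}\,\mathbf 1\{|\rho^mh|\le\varepsilon\}\,dx\,dy\,dz\,d\rho\lesssim\varepsilon^{1/e}.
\]
\end{lem}

\begin{proof}
Let $\varphi$ be a holomorphic function such that the initial form $\varphi_*$ of $\varphi|_{\rho=0}$ is not divisible by $Q$. The surface $\{Q=0\}$ has a Du Val singularity, so $(\C^3,\{Q=0\})$ is purely log terminal \cite[Theorem 5.50]{KM}. Hence $\{Q=0\}+\delta\{\varphi_*=0\}$ is log canonical for small $\delta>0$.

If $b$ is not constant, then $e=2$ and $b$ is a real linear form on whose zero plane $Q$ is a node. In that case $\{Q=0\}+\{b=0\}$ is log canonical by Lemma~\ref{lem:adj}, and so is the average of the two divisors. In all cases $\lct((Q^eb)^B\varphi_*)\ge1/(eB)$ for large $B$. By (T3) and Lemma~\ref{lem:adj}, every divisor $E$ over $Y=\C^4$ whose center contains the origin satisfies
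\begin{equation}\label{eq:phi}
A_Y(E)\ge\ord_E\rho+\frac1e\ord_Eh+\frac1{eB}\ord_E\varphi .
\end{equation}

Resolve $\rho h$. Taking $\varphi=1$ shows, as in \eqref{eq:ratio}, that every exponent of our integral is at least $1/e$. Equality holds exactly when
\begin{equation}\label{eq:eq}
A_Y(E)=\ord_E\rho+\tfrac1e\ord_Eh .
\end{equation}
It remains to show that two divisors satisfying \eqref{eq:eq} cannot meet at a real point over the origin. Suppose they do. Blowing up the component of their intersection through that point gives another divisor $E$ satisfying \eqref{eq:eq}. Its center $Z$ is irreducible, contains the origin, and has dimension at most two.

Suppose first that $\dim(Z\cap\{\rho=0\})\le1$. Restrict the ideal of $Z$ to $\{\rho=0\}$. Passing to the initial ideal preserves dimension, so this initial ideal is not contained in $(Q)$. We may therefore choose $\varphi$ vanishing on $Z$, and \eqref{eq:phi} contradicts \eqref{eq:eq}.

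Otherwise $Z$ is a surface in $\{\rho=0\}$. The real points of the intersection map to $Z$ with generic rank two, so $Z$ contains real points $p'\ne0$ arbitrarily near the origin. On the real unit sphere, $Q^eb$ vanishes to order at most $e-1$. By weighted rescaling, $h_0$ vanishes to order at most $e-1$ at $p'$, so $\lct_{p'}(h_0)>1/e$. Lemma~\ref{lem:adj} at $p'$ and \eqref{eq:eq} give $\ord_Eh=0$ and $A_Y(E)=\ord_E\rho$. Then $E=\{\rho=0\}$, which contradicts $\dim Z=2$.
\end{proof}

\begin{proof}[\textbf{Proof of Main Theorem \ref{thm2}}]
The implications from left to right are in Main Theorem~\ref{thm1}(2). For the converse implications we may take $d_2=0$. Fix a zero $p\in S^{n-1}$ of $\bar F$, and let $I$ be the ideal of $\bar F|_{S^{n-1}}$ at $p$. It is an ideal in $n-1$ variables.

\medskip\noindent\emph{The pairs listed in (1).}
If $n\le3$, then $\lct(I)=\rlct(I)$ by Remark~\ref{rem:prop}. Let $n=4$ and $m\in\{2,4,5\}$, and suppose $\rlct(I)\ge\gamma$ and $\lct(I)<\rlct(I)$. Then $\gamma\le3/(2e)$. This is impossible for $m=2$. For $m=4,5$ it forces $e=1$, so $\lct(I)\ge1\ge\gamma$. Thus $c_\R\ge\gamma$ implies $c_\C\ge\gamma$, and Main Theorem~\ref{thm1}(1) applies.

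\medskip\noindent\emph{The pairs listed in (2).}
Assume $\rlct(I)>\gamma$. We must show $V_p\lesssim\varepsilon^\gamma$. By \eqref{eq:good}, we may also assume $\lct(I)\le\gamma$. The preceding paragraph excludes this for $n\le3$ and for $(4,2)$ and $(4,5)$.

For $(4,4)$ and $(4,8)$, Remark~\ref{rem:prop} leaves only $e=1$ and $e=2$, respectively. In both cases $\gamma=1/e$ and $n=m/e$. Some component $h$ of the map $G$ in \eqref{eq:Vp} has weighted order $D$ on $\{\rho=0\}$. By Proposition~\ref{prop}(1) it satisfies the hypothesis of Lemma~\ref{lem:border}, which gives the bound.

Now let $m=2$, and let $\ell$ be the rank of the differential of $\bar F$ at $p$. Take $\ell$ components of $G$ as coordinates $y_1,\dots,y_\ell$. Then $I=(y_1,\dots,y_\ell)+I'$, where $I'\subset\mm^2$ is an ideal in the other $n-1-\ell$ variables. By (T2) and (T3),
\begin{equation}\label{eq:rank}
\frac n2<\rlct(I)\le\ell+\frac{n-1-\ell}{2},\qquad\text{so }\ell\ge2 .
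\end{equation}
Since $\lct(I')<\rlct(I')$, we also have $n-1-\ell\ge3$. For $n\le6$ this forces $n=6$ and $\ell=2$. Then $\rlct(I')>1$, so Proposition~\ref{prop}(1) holds for $I'$ with $e=1$. Choose a component $h$ of $G|_{y_1=y_2=0}$ as before. Integrating out $y_1,y_2$ and using Lemma~\ref{lem:border} gives
\[
V_p\lesssim\int|\rho|^5\Bigl(\frac{\varepsilon}{\rho^2}\Bigr)^2\mathbf 1\{|\rho^2h|\le C\varepsilon\}\lesssim\varepsilon^3=\varepsilon^\gamma .
\]

\noindent\emph{All other pairs.}
Let $n\ge4$. Given $\ell\ge0$ and $e\ge1$ with $2e\le m$, take the forms
\[
v_1,\ \dots,\ v_\ell,\ \ (v_{\ell+1}^2+\dots+v_{n-1}^2)^e .
\]
Multiply each by all monomials that bring its degree to $m$, and let $\bar F$ list the products. Its only zeros on the sphere are $\pm\mathbf e_n$, and
\[
c_\R=\ell+\frac{n-1-\ell}{2e}.
\]
In $\bar F(y,1)$, subtract $t^2$ from the sum of squares. For $\Lambda>2e$, the resulting map is $O(t^\Lambda)$ on a set of volume $\asymp t^{\Lambda(\ell+1/e)+n-3-\ell}$. So every $\sigma>\ell+1/e$ is reachable. By Lemma~\ref{lem:real}, the equivalence in (1) fails whenever
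\[
\ell+1/e<\gamma\le c_\R ,
\]
and the one in (2) fails if moreover $\gamma<c_\R$.

If $n>m$, take $e=1$ and $\ell=\lceil\gamma\rceil-2$. Then $\ell+1<\gamma$ and $c_\R=(n-3+\lceil\gamma\rceil)/2$. This exceeds $\gamma$ when $n-3>\gamma$, which covers $m=2$, $n\ge7$ and $m\ge3$, $n\ge5$. For $(4,3)$ we have $c_\R=3/2>\gamma$. For $(5,2)$ and $(6,2)$ we have $c_\R=\gamma$.

If $n\le m$, take $\ell=0$ and $e=\lfloor m/n\rfloor+1$, so that $1/e<\gamma$. The condition $c_\R\ge\gamma$ reads $2en\le(n-1)m$, and it implies $2e\le m$. Since $m\ge(e-1)n$, it holds strictly when $(n-3)(e-1)>2$. The remaining cases are as follows.
\begin{center}
\begin{tabular}{ccccc}
\hline
$(n,e)$&condition&strict for&equality for&fails for\\
\hline
$(4,2)$&$16\le3m$&$m=6,7$&none&$m=4,5$\\
$(4,3)$&$24\le3m$&$m=9,10,11$&$m=8$&none\\
$(5,2)$&$20\le4m$&$m=6,7,8,9$&$m=5$&none\\
\hline
\end{tabular}
\end{center}

This covers every excluded pair except $(n,m)=(5,5)$ in (2). For that pair, start instead from the forms $v_1^3$ and $(v_2^2+v_3^2+v_4^2)^2$. Then $c_\R=\frac13+\frac34>1=\gamma$, while the same deformation makes every $\sigma>\frac13+\frac12$ reachable.
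\end{proof}

\subsection{Proof of Main Theorem \ref{thm3}}
\begin{proof}[\textbf{Proof of Main Theorem \ref{thm3}}]
The class of models is not empty: it contains the normal model with mean $-(u,\bar F(v),v_1^{m+1},\dots,v_n^{m+1})$. Main Theorem~\ref{thm1}(1) gives the lower bound and settles the case $c_\C\ge\gamma$.

Let $c_\C<\gamma$. After a rotation, $c_\C=\lct(G)$ for $G(y)=\bar F(y,1)$, a polynomial map in at most three variables. If $\rlct(G)=\lct(G)$, the constant family shows that $c_\C$ is reachable. Otherwise $n=4$ by Remark~\ref{rem:prop}, and every $\sigma>c_\C$ is reachable by Proposition~\ref{prop}(2). Lemma~\ref{lem:real} completes the proof.
\end{proof}

\section{Verifying the Conditions of the Main Theorems}

\subsection{Assumption \ref{ass} and Transversality}
At a non-singular point of $\Theta_*$, choose coordinates with $\Theta_*=\{\theta=0\}$, as in \cite[Section 3.1]{K2}. Outside a proper analytic subset of $\Theta_*$, the rank $r$ of the Fisher information is locally constant. At such a point choose $u$ to satisfy Assumption~\ref{ass}(1), solve $\Pi f=0$ as $u=\psi(v,\tau)$, and replace $u$ by $u-\psi$.

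The derivatives $\partial f/\partial v_j$ at $(0,\tau)$ then lie in the kernel of $\Pi$. They also lie in the span of the $\partial f/\partial u_i$, on which $\Pi$ is injective. So they vanish, and Assumption~\ref{ass} holds with some $m\ge2$. By Lemma~\ref{lem:gen}, Assumption~\ref{ass} and transversality are thus available at almost every non-singular point with $n\ge1$. When $n=0$, the threshold is $r/2$.

\subsection{Conditions in Terms of Linear Independence}\label{sec:rank}
For a zero $p\in S^{n-1}$ of $\bar F$, let $\ell(p)$ be the dimension of the span of $\partial F_m/\partial v_1,\dots,\partial F_m/\partial v_n$ at $p$, modulo the scores. The local ideal contains $\ell(p)$ coordinate functions, so $c_\C\ge\min_p\ell(p)$. Hence, for all $(n,m)$, we have $\lambda_O=\lambda_*$ if $\ell(p)\ge n/m$ at every zero. If all these inequalities are strict, then also $\mu_O=1$.

\begin{prop}
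Let $m=2$ and $n\le4$, and let $O$ be transversal. Then $(\lambda_O,\mu_O)=(\lambda_*,1)$ if and only if $\bar F$ has finitely many zeros on $S^{n-1}$ and $\ell(p)\ge2$ at each of them.
\end{prop}

\begin{proof}
By Main Theorem~\ref{thm2}(2), we must decide when $c_\R>n/2$. By \eqref{eq:rank}, $\ell(p)\ge2$ is necessary. If $\ell(p)=n-1\ge2$, the zero is isolated and its threshold is $n-1>n/2$. The only other case is $n=4$ and $\ell(p)=2$, where $I'$ is an ideal in one variable. There the threshold exceeds $2$ exactly when $I'\ne0$, that is, when $p$ is isolated.
\end{proof}

\section{Example}

\begin{ex}[Mixed distribution model]
Let $n\ge2$ and $M\ge4$, and let $q$ be a product distribution with full support on $\{0,\dots,M\}^n$. For $\alpha,\beta,v\in\R^n$ and $0<\tau<1$, define
\[
p(x|\alpha,\beta,v,\tau)\propto q(x)\exp\Bigl(\sum_{i=1}^n(\alpha_ix_i+\beta_ix_i^2)\Bigr)\bigl\{\tau e^{(1-\tau)v\cdot x}+(1-\tau)e^{-\tau v\cdot x}\bigr\}.
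\]
This is a discrete analogue of a two-component normal mixture with a common diagonal covariance. Every point $(0,0,0,\tau)$ is a non-singular point of $\Theta_*$ at which the hypothesis of \eqref{eq:K} fails. The real log canonical threshold there is
\[
\lambda=\frac{5n}{4}.
\]
For $n\ge3$ the multiplicity is $1$. For $n=2$ it is greater than $1$ for almost every $\tau$.
\end{ex}

\begin{proof}
Put $h(s)=\log\{\tau e^{(1-\tau)s}+(1-\tau)e^{-\tau s}\}$. If $p=q$, then $h(v\cdot x)$ is a sum of quadratic functions of the individual $x_i$. Since $h$ is strictly convex, mixed second differences give $v_iv_j=0$ for $i\ne j$. Since $h'''(0)$ and $h''''(0)$ never vanish together, third and fourth differences then give $v=0$ near the point considered. So locally $\Theta_*=\{\alpha=\beta=v=0\}$.

Take $u=(\alpha,\beta)$. The scores span the centered variables $X_i$ and $X_i^2$, so $r=2n$. From $h(s)=\frac12\tau(1-\tau)s^2+O(s^3)$ we obtain $m=2$ and
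\[
\bar F(v)=-\tau(1-\tau)\sum_{i<j}v_iv_j\,(X_i-\E X_i)(X_j-\E X_j).
\]
The zeros on the sphere are the points $\pm\mathbf e_i$, and $\ell=n-1$ at each of them. Hence $c_\C=c_\R=n-1\ge n/2=\gamma$, with equality only for $n=2$. Main Theorem~\ref{thm1} gives $\lambda=n+n/4$, and together with Lemma~\ref{lem:gen} it gives the statements on the multiplicity.
\end{proof}

\section{Conclusion}
We have replaced the linear independence hypothesis of \cite[Main Theorem 2]{K2} by integrability conditions on the leading term. Main Theorem~\ref{thm2} lists all pairs $(n,m)$ for which real integrability is equivalent to the formula $\lambda_O=(d_1-r+rm)/(2m)$, both with and without the assertion that the multiplicity is one. For $m=2$, the full conclusion is equivalent to \eqref{eq:int} exactly when $n\le6$.

For every $(n,m)$, the condition $c_\C\ge n/m$ guarantees the formula. Main Theorem~\ref{thm3} shows that for $n\le4$ no weaker condition on the leading term does so. For $n\ge5$, we have not characterized the leading terms that guarantee the formula, and we leave this problem open.

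\end{document}
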